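\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,epigraph,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\env}{\mathsf{E}}
\newcommand{\subj}{\mathsf{Y}}
\newcommand{\ins}{\mathsf{insert}}
\newcommand{\del}{\mathsf{delete}}
\newcommand{\tick}{\mathsf{tick}}

\title{Deletion, Dimension, and the Price of Learning from Former Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Deletion-as-control} (Cohen, Smith, Swanberg and Vasudevan) allows a data controller to keep benefiting from users who have left. Its proposed application to machine learning is a model that stays accurate on everyone who ever arrived, however many of them delete.

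How accurate can such a model be? We answer this question for Lipschitz convex losses on the unit ball in every fixed dimension $d$. Consider $T$ rounds, each with at most one arrival and one deletion, and at most $k$ deletions overall. For $\eps\le1$, $1/\eps\le k\le T/2$ and $0<\delta\le1/(100k)$, the optimal worst-case excess total loss of a query-response controller satisfying $(\eps,\delta)$-deletion-as-control is
\[
\frac1\eps\cdot(\eps k)^{\max\left\{0,\ \frac{d-3}{d+1}\right\}},
\]
up to factors polylogarithmic in $T/\delta$. Deletions are thus almost free in dimension three and polynomially costly from dimension four on. In dimension $16\ln(10\eps k)$ or more, no such controller improves on discarding the deleted records by more than a constant factor. In particular, for arbitrary arrival orders, the square-root rate stated in the original paper is attainable, up to logarithms, exactly when $d\le7$.

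The fixed-dimension lower bound already holds for median regression. The matching controller, which uses real arithmetic and Gaussian noise, stores the deleted losses in a hierarchy of Macbeath regions that it adapts to its own noisy estimates.
\end{abstract}

\epigraph{And if thou wilt, remember,\\ And if thou wilt, forget.}{\textit{Christina Rossetti, from ``Song''}}

\section{Introduction}

A service that honors erasure requests loses data continually. The people who leave need not resemble those who stay, so a model trained on the remaining records may fit the full history poorly. A controller would like to remember its former users as a population while forgetting each of them as an individual.

Cohen, Smith, Swanberg and Vasudevan~\cite{CSSV} give a definition of erasure, \emph{deletion-as-control}, that leaves room for this. A controller may use Alice's record freely while she is present. Once she deletes, its memory must be explainable from the other parties' messages and a plausible choice of random coins. A noisy sum that includes Alice's record passes this test. This leads to an appealing alternative to machine unlearning~\cite[Section~5.4.2]{CSSV}: maintain a model that competes with the best model for \emph{all arrivals so far}, with an error that does not grow with the number of deletions.

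This paper determines how far that goal can be met for convex learning. The difficulty is that later arrivals can move the optimum anywhere. When Alice leaves, the controller does not know which part of her loss function will matter, and it cannot come back to look. It must therefore remember the sum of the deleted losses over the whole parameter space. We find the polynomial cost of doing so in each dimension.

\subsection{Touchstone Examples}

Three learning tasks illustrate the possibilities. In each, the model $\theta$ lies in the unit ball of $\R^d$.

\begin{description}
\item[Least Squares.] A record $(u,b)$ has loss $(\ip u\theta-b)^2$. A sum of such losses is described by $O(d^2)$ numbers, which can be kept in noisy counters~\cite{KNJ}. Nothing else about former users is needed.
\item[Median Regression.] The loss is $|\ip u\theta-b|$. Each record adds a crease to the total loss, and the controller must remember roughly where the creases lie. In fixed dimension, this turns out to be as hard as any Lipschitz convex problem, up to logarithms.
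\item[Worst-Case Cost.] A record lists some linear costs, and its loss is the largest of them or a fixed baseline. In high dimension, the total loss has exponentially many independent features. Any one of them may later decide the optimum.
\end{description}

\subsection{Contributions}

A \emph{$(T,k)$-run} consists of $T$ rounds, each with at most one arrival and at most one deletion, and has at most $k$ deletions in all. The controller publishes a model after each round. Its \emph{error} is the model's excess loss, summed over all records received so far, deleted or not. Losses are convex and $1$-Lipschitz on the unit ball. All controllers in this paper are \emph{query-response} controllers: they reply to whoever contacted them. Section~\ref{sec:model} gives the full model.

\paragraph{The price of deletions in fixed dimension}
Let $\gamma_d=\max\{0,(d-3)/(d+1)\}$.

\begin{theorem}\label{thm:main}
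Fix $d\ge1$. Let $0<\eps\le1$, $1/\eps\le k\le T/2$ and $0<\delta\le1/(100k)$.
\begin{enumerate}
\item For every controller satisfying $(\eps,\delta)$-deletion-as-control, there is a fixed $(T,k)$-run of median regression and a round in which the expected error is $\Omega_d\big(\eps^{-1}(\eps k)^{\gamma_d}\big)$.
\item There is a controller, using real arithmetic and Gaussian noise, that satisfies $(\eps,\delta)$-deletion-as-control and has the following guarantee. On every $(T,k)$-run, even one chosen adaptively, with probability at least $1-1/T$ its error in all rounds is
\[
O_d\big(\eps^{-1}(\eps k)^{\gamma_d}\log^{d+7}(T/\delta)\big).
\]
\end{enumerate}
\end{theorem}

\paragraph{No gain from former users in high dimension}
A controller that discards deleted records and retrains has error at most $2k$. In logarithmic dimension this is already optimal, up to a constant.

\begin{theorem}\label{thm:high}
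Let $\eps,\delta,k,T$ be as in Theorem~\ref{thm:main}, and let $d\ge16\ln(10\eps k)$. For every controller satisfying $(\eps,\delta)$-deletion-as-control, there is a fixed $(T,k)$-run of convex $1$-Lipschitz losses and a round in which the expected error is at least $k/25$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tabular}{lccccccc}
\toprule
Dimension & $1,2,3$ & $4$ & $5$ & $6$ & $7$ & $8$ & $\ge16\ln(10k)$\\
\midrule
Optimal error & $1$ & $k^{1/5}$ & $k^{1/3}$ & $k^{3/7}$ & $k^{1/2}$ & $k^{5/9}$ & $k$\\
\bottomrule
\end{tabular}
\caption{The cost of $k$ deletions, up to polylogarithmic factors, for $\eps=1$, $\delta=1/(100k)$ and $T=2k$.}
\end{figure}

\paragraph{Consequences for the guarantee of~\cite{CSSV}}
Section~5.4.2 of~\cite{CSSV} states that a compliant controller can maintain a model with excess empirical loss $\tilde O(d^{1/4}/\sqrt{\eps n})$ on all $n$ arrivals. We read this as a bound on the average loss, which corresponds to total error $\tilde O(\sqrt n)$ for fixed $d$ and $\eps$. Our hard runs have $n\le2k$ arrivals, one per round. So for $d\ge8$ no compliant controller has that guarantee on arbitrary arrival sequences. The statement is derived from Theorem~5.1 of~\cite{KMSTTX}, which bounds \emph{regret}: each record is evaluated on the model in use when it arrives. Our results are consistent with the regret bound. They show that it cannot be converted into a bound for the latest model on all earlier records.

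In low dimension, the stated rate can be recovered and even improved on $(T,k)$-runs. Our controller attains it up to logarithms for $d=7$, and beats it polynomially for $d\le6$.

\subsection{Remembering a convex function}

Both halves of Theorem~\ref{thm:main} come from one calculation. At accuracy $\lambda$, an average of convex functions has about $\lambda^{-d/2}$ degrees of freedom. For a quadratic, these correspond to cells of width $\sqrt\lambda$. A single crease meets about $\lambda^{-(d-1)/2}$ of the cells and bends by $\sqrt\lambda$ in each, so one record has Euclidean influence $\lambda^{(3-d)/4}$. Hiding it requires noise of order $\lambda^{(3-d)/4}/\eps$. Equating this with the total error $k\lambda$ gives the exponent $(d-3)/(d+1)$.

For the lower bound, we build a nearly orthogonal family of perturbations of the data distribution, one per cell. After the first $k$ users have left, $k$ more steer the optimum into the perturbed cell.

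The upper bound takes more work, because the right cells depend on the data. If all users share a crease, the cells must be thin slabs along it. The controller has to discover this while users are leaving, without revisiting their records. Two facts make it possible. First, the error of a tangent-plane approximation is nonnegative and additive over convex functions. A cell that suits the sum therefore suits the users on average. Second, adding a convex function only increases curvature, so the right cells only shrink. We use this to show that each point changes cells only logarithmically often. The remaining obstacle is that influence is bounded only on average. We pass the users of large influence to a second structure of half the capacity, and repeat.

\subsection{Prior Work}

\paragraph{Private incremental learning}
Kasiviswanathan, Nissim and Jin~\cite{KNJ} study the same objective when only the published models must be differentially private. They obtain total error $\tilde O((Td)^{1/3}/\eps^{2/3})$ for convex losses by periodically retraining on stored records. By Theorem~\ref{thm:main}, for $d\ge6$ it is polynomially more costly to forget the records than to hide them from the outputs. The one-pass algorithm of Kairouz et al.~\cite{KMSTTX} has guarantees for regret and for population risk on i.i.d.\ data.

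\paragraph{Pan-privacy}
Pan-private algorithms~\cite{DNPRY} protect their internal state. Mir et al.~\cite{MMNW} prove lower bounds by continuing the stream in order to query that state. Cheu and Ullman~\cite{CU} give a general hybrid argument and derive exponential lower bounds for parities. Our Lemma~\ref{lem:hybrid} is their argument adapted to deletion. Theorem~\ref{thm:high} combines it with a loss function of Feldman~\cite{Feldman}. The main new ingredients here are the hard distributions for median regression and the matching controller.

\paragraph{Noninteractive local privacy}
Exponential dependence on dimension also arises in convex learning when each user sends one privatized message, independently of the others~\cite{STU,DF}. Lower bounds for that model do not apply to controllers, which see raw records and can adapt to earlier users. Our controller uses both abilities.

\paragraph{Machine unlearning}
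Work on deletion capacity~\cite{SAKS,HC} measures population risk after deletions from an i.i.d.\ training set. Recent papers study how deletion requirements interact with the privacy of released outputs~\cite{CKNS,KKMNS}. We are not aware of earlier tight bounds for convex learning on all arrivals under deletion-as-control.

\paragraph{Convex approximation}
The bound $\lambda^{-d/2}$ on the complexity of a convex function goes back to Dudley~\cite{Dudley}. Arya, da Fonseca and Mount~\cite{AFM} use hierarchies of Macbeath regions to answer membership queries about a fixed, known convex body. Lemmas~\ref{lem:near} and~\ref{lem:volume} are functional versions of familiar properties of these regions. We need a hierarchy for a function that changes over time and is known only through the hierarchy itself.

\subsection{Paper Structure}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:regions} collects the geometric tools, and Section~\ref{sec:upper} constructs and analyzes the controller. One volume estimate is proved in Appendix~\ref{app:volume}.

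\section{Learning from All Arrivals}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^d$, $e_1$ for the first basis vector, and $(r)_+=\max\{r,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and on nothing else.

\subsection{Deletion-as-control}

We write $X\approx_{\eps,\delta}X'$ if $\Pr[X\in A]\le e^\eps\Pr[X'\in A]+\delta$ for all events $A$, and likewise with $X$ and $X'$ exchanged.

A controller with a read-once random tape $R$ interacts with an environment $\env$ and a data subject $\subj$. The subject has one channel to the controller and the environment has arbitrarily many. Any channel identifier may be the subject's. Only $\env$ may send the clock message $\tick$. The execution stops once the controller has processed $\subj$'s first $\del$ message.

\begin{definition}[{\cite[Definition~2.3]{CSSV}}]\label{def:dac}
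Let $\vec q$ be the messages from $\env$ to the controller, and let $\mathsf{state}$ be the controller's final state. A simulator maps $(\vec q,R,\mathsf{state})$ to a tape $R'$. Let $\mathsf{state}'$ be the state reached on tape $R'$ when only $\vec q$ is sent. The controller satisfies \emph{$(\eps,\delta)$-deletion-as-control} if some simulator achieves the following for all $\env$ and $\subj$:
\begin{enumerate}
\item $R'\approx_{\eps,\delta}R$;
\item with probability at least $1-\delta$, either $\mathsf{state}'=\mathsf{state}$ or the execution never stops.
\end{enumerate}
\end{definition}

The state comprises everything that persists between activations, and it is initialized before the first message. Controllers answer each message on the channel that carried it~\cite[Definition~6.2]{CSSV}. Our controller stores real numbers and reads Gaussian samples from its tape, an idealization also used in~\cite{CSSV}. The lower bounds hold with or without it.

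\subsection{Runs and error}

We identify a record with its loss, a convex $1$-Lipschitz function $f:B\to\R$. For median regression, $f(\theta)=|\ip u\theta-b|$ with $|u|,|b|\le1$.

\begin{definition}
In a \emph{$(T,k)$-run}, each user has its own channel, sends one message $\ins(f)$, and may later send $\del$. There are $T$ rounds. Each has at most one insertion and at most one deletion, and ends with a $\tick$. At most $k$ users delete.

The controller answers the $t$-th $\tick$ with a model $\theta^{(t)}\in B$. Let $\cL_t$ be the sum of all losses inserted in rounds $1,\dots,t$. The \emph{error} in round $t$ is $\cL_t(\theta^{(t)})-\min_B\cL_t$.
\end{definition}

The controller knows $T$ and $k$. Accuracy is required only on $(T,k)$-runs, while Definition~\ref{def:dac} must hold in every execution.

\section{What a Controller Must Forget}\label{sec:lower}

Throughout this section, fix parameters as in Theorem~\ref{thm:main} and a controller satisfying $(\eps,\delta)$-deletion-as-control. A \emph{visit} is an insertion on a new channel followed at once by a deletion on that channel. We lower-bound the expected error on random runs, which gives a fixed run by averaging. Runs with fewer than $T$ rounds are padded at the end with empty rounds.

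\subsection{From deletion-as-control to indistinguishable histories}

\begin{lemma}\label{lem:visit}
Fix a distribution over finite message sequences, chosen independently of the controller's answers. Let $q$ be the law of the state after such a sequence. Let $p$ be the law of the state after the sequence and one further visit with a fixed record. Then for every event $A$,
\[
e^{-\eps}q(A)-2\delta\ \le\ p(A)\ \le\ e^\eps q(A)+2\delta .
\]
\end{lemma}

\begin{proof}
By averaging, assume the sequence is fixed. Let $\env$ send it and then activate $\subj$, who makes the visit. Then $\mathsf{state}$ has law $p$. The state $\mathsf{state}'$ is a fixed function of $R'$, and that function of $R$ has law $q$. The two conditions of Definition~\ref{def:dac} give the claim.
\end{proof}

Let $P$ be a distribution over samples $\omega$, each of which determines a record from a finite set. Let $\psi_1,\dots,\psi_N$ be $[-1,1]$-valued functions with mean zero under $P$. For a sign $\xi$, let $P_j^\xi$ have density $1+\xi\psi_j$ with respect to $P$. The following lemma adapts the hybrid argument of~\cite{CU}.

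\begin{lemma}\label{lem:hybrid}
Suppose the Gram matrix $(\E_P[\psi_i\psi_j])_{i,j}$ has operator norm at most $\beta$, where $\eps k\sqrt{\beta/N}\le1/10$. Choose $j$ and $\xi$ uniformly. Run $k$ rounds, each with one visit whose record is drawn independently from $P_j^\xi$. Then any guess of $\xi$ computed from $j$ and the resulting state is wrong with probability at least $3/8$.
\end{lemma}

\begin{proof}
Fix $\xi$. In hybrid $t$, the first $t$ records come from $P$ and the others from $P_j^\xi$. Hybrids $t-1$ and $t$ proceed identically after the $t$-th visit, so it suffices to compare their states at that moment.

Let $q$ be the law of the state after $t-1$ rounds with records from $P$. Let $p_\omega$ be its law after a further visit with sample $\omega$. These laws do not depend on $j$. There are finitely many of them, and we identify them with densities for a common measure. The two hybrids differ by the signed density $\xi\,\E_P[\psi_j(\omega)p_\omega]$.

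Let $\tilde p_\omega$ be $p_\omega$ clipped pointwise to $[e^{-\eps}q,e^\eps q]$. Lemma~\ref{lem:visit} gives $\|p_\omega-\tilde p_\omega\|_1\le4\delta$, and $|\tilde p_\omega-q|\le2\eps q$ because $\eps\le1$. Every $\varphi\in L_2(P)$ satisfies $\sum_j(\E_P[\psi_j\varphi])^2\le\beta\,\E_P[\varphi^2]$. Apply this at each state with $\varphi(\omega)=\tilde p_\omega-q$. Since $\psi_j$ has mean zero, Cauchy--Schwarz yields
\[
\E_j\big\|\E_P[\psi_jp_\omega]\big\|_1\le4\delta+\int\E_j\big|\E_P[\psi_j(\tilde p_\omega-q)]\big|\le4\delta+2\eps\sqrt{\beta/N}.
\]
Total variation distance is half the $L_1$ distance, and hybrid $k$ does not depend on $\xi$. Summing over $t$ and both signs, the final states for the two signs are at distance at most $4k\delta+2\eps k\sqrt{\beta/N}\le1/4$, on average over $j$. A guess therefore errs with probability at least $(1-1/4)/2$.
\end{proof}

We will form the guess by continuing the run with insertions that depend only on $j$, and inspecting the model.

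\subsection{High dimension}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
A spherical cap $\{u:\ip uv\ge1/2\}$ around a unit vector $v$ has normalized measure at most $e^{-d/8}$. A maximal set of unit vectors $v_1,\dots,v_N$ with pairwise inner products at most $1/2$ therefore has $N\ge e^{d/8}\ge(10\eps k)^2$. Let $P$ be uniform on $\{\pm1\}^N$ and let $\psi_j(\omega)=\omega_j$, so that $\beta=1$. Following~\cite{Feldman}, take the loss
\[
f_\omega(\theta)=\max\big(\{1/2\}\cup\{\ip{v_i}\theta:\omega_i=1\}\big).
\]
Run the experiment of Lemma~\ref{lem:hybrid}. Every visitor has $\omega_j=\xi$. Continue with $k$ rounds that each insert the loss $-\ip{v_j}\theta/2$. Write $r=\ip{v_j}\theta$.

If $\xi=1$, then $\cL_{2k}(v_j/2)=k/4$, while $\cL_{2k}(\theta)\ge3k/8$ whenever $r\ge3/4$. If $\xi=-1$, then $\cL_{2k}(v_j)=0$, while $\cL_{2k}(\theta)\ge k/8$ whenever $r<3/4$. Guess $\xi=-1$ exactly when the model $\theta^{(2k)}$ has $r\ge3/4$. A wrong guess means error at least $k/8$. The expected error is thus at least $3k/64>k/25$.
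\end{proof}

\subsection{Median regression in fixed dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We first prove a bound of $\Omega(1/\eps)$. Let $k'=\lceil1/\eps\rceil\le k$. After $k'$ empty rounds, for some sign $\xi$, the model satisfies $\xi\theta_1\le0$ with probability at least $1/2$. Add a visit with loss $|\xi\theta_1-1|$ to each round, one round at a time. By Lemma~\ref{lem:visit} and post-processing, the event retains probability at least $e^{-k'\eps}/2-2k'\delta\ge e^{-2}/2-1/50>1/25$. On this event the error is at least $k'$.

This settles $d\le3$, as well as the case that $\eps k$ is bounded by a constant. Assume from now on that $d\ge4$ and that $\eps k$ is large in terms of $d$.

Let $w$ be the $d$-th derivative of a smooth function supported in $[-1,1]$, chosen so that $w'(0)>0$ and $|w''|\le1/2$. For example, differentiate a small multiple of $s^{d+1}$ times a smooth cutoff equal to $1$ near zero. Integration by parts shows that $w''$ is orthogonal to all polynomials of degree less than $d$.

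Let $h\in(0,1/4]$ and $\mathcal Z=h\mathbb Z^d\cap\frac12B$, so that $N=|\mathcal Z|=\Omega(h^{-d})$. Under $P$, let $u$ be uniform on the unit sphere, and let $b$ be independent and uniform on $[-1,1]$. For $z\in\mathcal Z$, define
\[
\psi_z(u,b)=u_1\,w''\!\left(\frac{b-\ip uz}{h}\right).
\]
These functions are bounded by $1/2$, vanish for $|b|>3/4$, and have mean zero.

\begin{claim}\label{clm:gram}
The Gram matrix of $(\psi_z)_{z\in\mathcal Z}$ has operator norm $O(h)$.
\end{claim}

We prove the claim afterwards. It gives $\sqrt{\beta/N}=O(h^{(d+1)/2})$. Lemma~\ref{lem:hybrid} therefore applies with
\[
h=c\,(\eps k)^{-2/(d+1)}
\]
for a small constant $c\le1/4$. Put $\kappa=w'(0)/2\le1/4$ and $\tau=\kappa^2h^2/(4d)$. To obtain a finite set of records, round $(u,b)$ finely enough that the loss changes by at most $\tau/4$ on $B$.

After $k$ visits from $P_z^\xi$, continue with $k$ rounds that each insert the loss $|\ip{z/d}\theta-1|=1-\ip z\theta/d$. Write $\cL=\cL_{2k}$, and let $G$ be the expectation of $\cL/k$ given $z$ and $\xi$, without rounding. For $|r|\le1$ and $|r_0|\le1/2$,
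\[
\E_b|r-b|=\frac{1+r^2}2,\qquad
\E_b\Big[|r-b|\,w''\Big(\frac{b-r_0}h\Big)\Big]=h^2\,w\Big(\frac{r-r_0}h\Big),
\]
where the second identity follows by integrating by parts twice. Hence, on $B$,
\[
G(\theta)=\text{const}+\frac{|\theta-z|^2}{2d}+\xi h^2\,\E_u\Big[u_1\,w\Big(\frac{\ip u{\theta-z}}h\Big)\Big].
\]
Since $\E[uu^\top]=I/d$, we have $\nabla G(z)=2\xi\kappa h\,e_1/d$, and the Hessian lies between $I/(2d)$ and $3I/(2d)$. Call $\theta$ \emph{wrong} if $\xi(\theta_1-z_1)\ge0$. With $\theta^\circ=z-\xi\kappa he_1$, we obtain
\begin{equation}\label{eq:gap}
G(\theta^\circ)\le G(z)-4\tau,\qquad
G(\theta)\ge G(z)+\frac{|\theta-z|^2}{4d}\quad\text{for wrong }\theta .
\end{equation}
Guess $\xi=1$ exactly when $\theta^{(2k)}_1<z_1$. If the guess fails, then $\theta^{(2k)}$ is wrong. By Lemma~\ref{lem:hybrid}, this has probability at least $3/8$.

It remains to pass from $G$ to $\cL$. Consider the event
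\begin{equation}\label{eq:unif}
\sup_{|\theta-z|\le h}\Big|\frac{\cL(\theta)-\cL(z)}k-\big(G(\theta)-G(z)\big)\Big|\le\tau .
\end{equation}
Rounding changes the left side by at most $\tau/2$. Without rounding, visitor $i$ contributes to $\cL(\theta)-\cL(z)$ a $1$-Lipschitz function of $\ip{u^{(i)}}{\theta-z}$ that vanishes at zero. Symmetrization and the contraction inequality~\cite[Theorem~4.12]{LT} each cost a factor of two. They bound the expected supremum by $(4h/k)\,\E|\sum_i\pm u^{(i)}|\le4h/\sqrt k$. By Markov's inequality, \eqref{eq:unif} fails with probability $O(1/(h\sqrt k))$. Since $d\ge4$, we have $h\sqrt k\ge c(\eps k)^{1/10}$, so this probability is at most $1/8$.

Suppose \eqref{eq:unif} holds. By \eqref{eq:gap}, wrong points within distance $h$ of $z$ have $\cL(\theta)\ge\cL(z)-k\tau$. Wrong points at distance exactly $h$ have $\cL(\theta)\ge\cL(z)$, and by convexity so do those farther away. Meanwhile $\cL(\theta^\circ)\le\cL(z)-3k\tau$. With probability at least $1/4$, the error is therefore at least
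\[
2k\tau=\Omega\big(k(\eps k)^{-4/(d+1)}\big)=\Omega\big(\eps^{-1}(\eps k)^{\gamma_d}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:gram}]
Let $\rho(r)=\int w''(s)w''(s+r)\,ds$. This function is bounded, is supported in $[-2,2]$, and is orthogonal to polynomials of degree less than $d$. Write $z-z'=hrv$ with $r\ge0$ and $|v|=1$. Integrating over $b$ and then conditioning on $s=\ip uv$ gives
\[
\E_P[\psi_z\psi_{z'}]=\frac h2\,\E_u\big[u_1^2\rho(r\ip uv)\big]=\frac h2\int_{-1}^1\rho(rs)\mu_v(s)\,ds,
\]
where, for a normalizing constant $c_d$,
\[
\mu_v(s)=c_d(1-s^2)^{(d-3)/2}\Big(s^2v_1^2+\frac{(1-s^2)(1-v_1^2)}{d-1}\Big).
\]
Every entry is thus $O(h)$. For $r\ge4$, only $|s|\le2/r\le1/2$ contributes. In this range $\mu_v$ equals a polynomial of degree less than $d$ plus a remainder $O(|s|^d)$, uniformly in $v$. The polynomial contributes zero, so the entry is $O(hr^{-d-1})$. The sum of $|n|^{-d-1}$ over nonzero $n\in\mathbb Z^d$ converges. Every row of this symmetric matrix therefore has absolute sum $O(h)$, which bounds its operator norm.
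\end{proof}

\section{Regions of Approximate Linearity}\label{sec:regions}

For a function $H$, define the second difference
\[
\Delta_H(x,v)=H(x+v)+H(x-v)-2H(x).
\]
It is linear in $H$. If $H$ is convex, it is a nonnegative, even, convex function of $v$ that vanishes at zero. In particular,
\begin{equation}\label{eq:scale}
\Delta_H(x,rv)\le r\,\Delta_H(x,v)\qquad(0\le r\le1).
\end{equation}

In this section, $H(\theta)=G(\theta)+|\theta|^2/2$ for a convex $1$-Lipschitz $G:\R^d\to\R$, and $0<\lambda\le1$. The \emph{Macbeath region} of $H$ at $x$, translated to the origin, is the symmetric convex body
\[
M(x)=\{v:\Delta_H(x,v)\le\lambda\}.
\]
We need three facts: nearby regions have similar shapes, nested regions of similar volume have similar shapes, and few regions are small.

\begin{lemma}\label{lem:near}
If $y-x\in\frac14M(x)$, then $\frac14M(x)\subseteq M(y)$. If $y-x\in\frac1{16}M(x)$, then also $M(y)\subseteq4M(x)$.
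\end{lemma}

\begin{proof}
Subtracting an affine function leaves $\Delta_H$ unchanged, so assume $H\ge0=H(x)$. Let $v\in\frac14M(x)$. Then $y-x\pm v\in\frac12M(x)$, and \eqref{eq:scale} gives
\[
\Delta_H(y,v)\le H(y+v)+H(y-v)\le\Delta_H(x,y-x+v)+\Delta_H(x,y-x-v)\le\lambda .
\]
Under the second hypothesis it follows that $x-y\in\frac14M(y)$, and we can exchange $x$ and $y$.
\end{proof}

\begin{lemma}\label{lem:nested}
If $M\subseteq M'$ are origin-symmetric convex bodies with $\vol M'\le2\vol M$, then $M'\subseteq2d\,M$.
\end{lemma}

\begin{proof}
Let $v\in M'$ have norm $r>0$ in the norm with unit ball $M$. Choose $n$ with $\ip nv=r$ and $|\ip n\cdot|\le1$ on $M$. Let $A$ be the $(d-1)$-dimensional volume of $M\cap n^\perp$. By Brunn's theorem, no parallel section is larger, so $\vol M\le2A/|n|$. The body $M'$ contains the double cone over this section with apexes $\pm v$. That cone has volume $2Ar/(d|n|)\ge(r/d)\vol M$. Hence $r\le2d$.
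\end{proof}

\begin{lemma}[Volume Lemma]\label{lem:volume}
$\displaystyle\int_{3B}\frac{dx}{\vol M(x)}=O(\lambda^{-d/2})$.
\end{lemma}

The proof is in Appendix~\ref{app:volume}.

\section{What a Controller Can Remember}\label{sec:upper}

This section proves part 2 of Theorem~\ref{thm:main}. The controller stores present users' records exactly. When a user deletes, it encodes the record as a bounded vector and adds that vector to noisy registers. We show that any such controller is compliant (Section~\ref{sec:comply}), specify the encoding (Section~\ref{sec:encode}), and prove accuracy (Section~\ref{sec:accuracy}).

Round $k$ up to a power of two, and let $L=\log_2(T/\delta)$. Let $a$, the target error, be the least power of two that is at least $C''L^{d+7}\eps^{-1}(\eps k)^{\gamma_d}$. Set
\begin{equation}\label{eq:params}
K=CL^2,\qquad S=C'L^{d+3/2}(k/a)^{(d-3)_+/4}.
\end{equation}
The constants $C,C',C''$ depend only on $d$ and are chosen sufficiently large, in this order. \emph{Time $s$} is the moment after the $s$-th $\tick$, and time $0$ is initialization.

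\subsection{From bounded encodings to deletion-as-control}\label{sec:comply}

We use the tree mechanism~\cite{DNPR,CSS}. There is one vector-valued register for each dyadic interval $I\subseteq\{1,\dots,T\}$. It is \emph{closed at time $s$} if $I\subseteq\{1,\dots,s\}$. For now, let $\Phi_s$ be any map from records to vectors of norm at most $S$ that is determined by the registers closed at time $s$.

The state consists of the clock $s$, the registers, and the list of present users and their records, sorted by channel. Everything else is recomputed when needed. The controller acts as follows.
\begin{itemize}
\item \textbf{Initialize.} Fill all registers with independent $N(0,\sigma^2)$ entries, where $\sigma=4SL/\eps$.
\item \textbf{On $\ins(f)$} from an unlisted channel, add the channel and $f$ to the list.
\item \textbf{On $\del$} from a listed channel with record $f$, remove the entry. Add $\Phi_s(f)$ to every register whose interval contains $s+1$.
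\item \textbf{On $\tick$}, if $s<T$, increment $s$. Output a model computed from the list and the closed registers.
\end{itemize}
Other messages leave the state unchanged. All answers other than models are $\bot$.

\begin{proposition}\label{prop:comply}
This controller satisfies $(\eps,\delta)$-deletion-as-control.
\end{proposition}

\begin{proof}
Identify the tape $R$ with the initial register contents. If the execution never stops, the simulator returns $R$. Otherwise it replays $\vec q$ on tape $R$, subtracts the resulting registers from the real ones, and adds this difference to $R$ to obtain $R'$.

The subject affects the registers only through its deletion, which is the last message. Suppose it deletes a record $f$ when the clock reads $s<T$. By induction over $\vec q$, the replay has the same registers as the real execution until that message. The difference is therefore $\Phi_s(f)$ on the registers containing $s+1$, and zero elsewhere. There are at most $L$ such registers, and none is closed at time $s$. In all other cases the difference is zero. A replay on $R'$ consequently uses the same maps $\Phi_0,\dots,\Phi_s$ and ends with the real registers. Its clock and sorted list agree with the real ones too. So $\mathsf{state}'=\mathsf{state}$ always.

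To compare $R'$ with $R$, fix the coins of $\env$ and $\subj$. The noise in the registers closed at time $s$ determines whether $\subj$ deletes a record at clock value $s$, and if so it determines $\Phi_s(f)$. Condition on a value of this noise for which that happens. The rest of $R$ is still a vector of independent Gaussians, and $R'$ shifts it by a fixed vector of norm at most $S\sqrt L$. The Gaussian mechanism bound~\cite[Theorem~A.1]{DR} says that a shift of norm $D$ is $(\eps_0,\delta)$-indistinguishable if $\eps_0<1$ and $\sigma>D\sqrt{2\ln(1.25/\delta)}/\eps_0$. This holds with $\eps_0=\eps/2$. The conditioning events for different $s$ are disjoint, and outside them $R'=R$. Averaging gives $R'\approx_{\eps,\delta}R$.
\end{proof}

For $s\le T$, adding at most $L$ closed registers gives a \emph{noisy prefix sum} of the vectors contributed in rounds $1,\dots,s$. Our vectors will have $T^{O(1)}$ coordinates. By a Gaussian tail bound and a union bound, with probability at least $1-1/T$,
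\begin{equation}\label{eq:noise}
\text{every coordinate of every noisy prefix sum has error }O(\sigma L)=O(SL^2/\eps).
\end{equation}
This event depends only on the tape. The rest of the analysis is deterministic, so it applies to adaptively chosen runs.

\subsection{An adaptive encoding of convex functions}\label{sec:encode}

If $a>k$, take $\Phi_s=0$ and minimize the loss of the present users. The error is at most $2k=O(a)$. Assume from now on that $a\le k$.

\paragraph{Removing the boundary}
Extend each record to a convex $1$-Lipschitz function on $\R^d$ by $f(\theta)=\min_{\theta'\in B}(f(\theta')+|\theta-\theta'|)$. We encode
\[
g(\theta)=\max\Big\{\frac{f(\theta)-f(0)}3,\ |\theta|-\frac43\Big\}.
\]
This function is convex and $1$-Lipschitz. It equals $(f-f(0))/3$ on $B$, and $|g|\le2/3$ on $2B$. For $|\theta|\ge2$ it equals $|\theta|-4/3$. Any sum $F$ of such functions therefore satisfies
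\begin{equation}\label{eq:extend}
F(\theta)=\tfrac12(3|\theta|-4)\,F(2e_1)\qquad(|\theta|\ge2).
\end{equation}
Let $\Gamma_r=rB\cap\frac1{12dk}\mathbb Z^d$.

\paragraph{Stages}
There is one \emph{stage} for each $m\in\{k,k/2,\dots,a\}$. A deleted user's function $g$ is offered to the stages in this order until one accepts it. If none does, it is dropped. Let $F_s^m$ be the sum of the functions \emph{offered} to stage $m$ in rounds $1,\dots,s$.

At time $s$, the closed registers determine an estimate $\hat F_s^m$ on $\Gamma_2$, defined below, with $\hat F_0^m=0$. We extend it to $\Gamma_3$ by \eqref{eq:extend}. Put
\[
H_s(\theta)=\frac{F_s^m(\theta)}{64m}+\frac{|\theta|^2}2,\qquad
\hat H_s(\theta)=\frac{\hat F_s^m(\theta)}{64m}+\frac{|\theta|^2}2 .
\]
Stage $m$ has \emph{levels} $\lambda\in\{a/m,2a/m,\dots,1\}$. For each level, define the true and estimated regions
\[
M_s(x)=\{v\in\R^d:\Delta_{H_s}(x,v)\le\lambda\},\qquad
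V_s(x)=\operatorname{conv}\{v\in\Gamma_1:\Delta_{\hat H_s}(x,v)\le\lambda\}.
\]
The first is defined for $x\in\R^d$ and appears only in the analysis. The second is defined for $x\in\Gamma_2$ and always contains $0$. We suppress $m$ and $\lambda$ in this notation.

\paragraph{Cells}
Let $C_0=128d$. Each level of each stage has a collection of \emph{live cells}. A cell born at time $s$ with center $x\in\Gamma_2$ is the set $Q=x+V_s(x)/K$, labeled by $(x,s)$. At each time $s$, the collection is updated in two steps.
\begin{enumerate}
\item Permanently retire each live cell whose label $(x,s_0)$ has $V_{s_0}(x)\not\subseteq C_0V_s(x)$.
\item Scan $\Gamma_2$ in a fixed order. Whenever a point lies in no live cell, create a cell centered there.
\end{enumerate}
The cells that are then live cover $\Gamma_2$. We say that they \emph{serve} round $s+1$.

For a cell $Q$ with center $x$, let $A_Qg$ be the affine function supporting $g$ at $x$, with the subgradient chosen by a fixed rule. Above level $1$ we place a dummy level $2$. It has a single permanent cell $Q=\R^d$, with $A_Qg=0$.

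\paragraph{Encoding}
A \emph{link} of a round is a pair $(Q,Q')$ of cells that serve the round, belong to levels $\lambda$ and $2\lambda$ of one stage, and share a point of $\Gamma_2$. Its \emph{anchors} are the vertices of a simplex spanned by points of $Q\cap Q'\cap\Gamma_2$ that has maximum volume in the affine hull of this set, with ties broken by a fixed rule. There are at most $d+1$ anchors. By Cramer's rule, each point of $Q\cap Q'\cap\Gamma_2$ is an affine combination of them with coefficients in $[-1,1]$.

When $g$ is offered to stage $m$, the stage forms a vector $c^m(g)$ with one entry
\[
A_Qg(z)-A_{Q'}g(z)
\]
for each of its current links $(Q,Q')$ and each anchor $z$ of that link. It accepts $g$ if $|c^m(g)|\le S$. We let $\Phi_s(f)$ be the accepted vector, padded with zeros, or the zero vector if $g$ is dropped. Coordinates are indexed by the stage, the level, two cell labels and an anchor number, so there are $T^{O(1)}$ of them.

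\paragraph{Decoding}
Fix a stage $m$ and a point $\theta\in\Gamma_2$. In each round, let $Q_\lambda$ be the earliest-created cell of level $\lambda$ that serves the round and contains $\theta$. This choice changes only when that cell is retired. For the function $g$ accepted in that round, if there is one,
\begin{equation}\label{eq:telescope}
A_{Q_{a/m}}g(\theta)=\sum_{\lambda\le1}\big(A_{Q_\lambda}g-A_{Q_{2\lambda}}g\big)(\theta).
\end{equation}
Each term on the right is an affine function evaluated at $\theta$. It is therefore a combination of the entries of $c^m(g)$ for the link $(Q_\lambda,Q_{2\lambda})$, with coefficients in $[-1,1]$ that depend only on $\theta$ and the link.

Sum \eqref{eq:telescope} over rounds $1,\dots,s$. For each level, split the rounds into maximal intervals on which the link is constant. The sum of a coordinate over an interval is a difference of two prefix sums. Replace these by the noisy prefix sums, and call the result $\hat E_s^m(\theta)$. Finally, set
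\[
\hat F_s^m(\theta)=\sum_{\text{stages }m'\le m}\hat E_s^{m'}(\theta).
\]
This uses only cells born before time $s$, so the definitions are not circular. In every execution, $\Phi_s$ is determined by the closed registers and has norm at most $S$. Proposition~\ref{prop:comply} therefore applies.

\paragraph{The published model}
Let $[\theta]$ be a point of $\Gamma_2$ nearest to $\theta$. At time $t$, the controller outputs a minimizer of
\begin{equation}\label{eq:objective}
\sum_{f\text{ present}}f(\theta)+3\hat F_t^k([\theta])
\end{equation}
over a fixed finite $(1/T)$-net of $B$.

\subsection{Accuracy}\label{sec:accuracy}

\begin{proposition}\label{prop:accurate}
On a $(T,k)$-run, if \eqref{eq:noise} holds, then $|\hat F_t^m-F_t^m|\le3a$ on $\Gamma_2$ for all stages $m$ and all $t\le T$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
On $B$, the loss $\cL_t$ equals $\sum_{f\text{ present}}f+3F_t^k$ plus a constant. The function $F_t^k$ is $k$-Lipschitz, and $|\theta-[\theta]|\le1/(12k)$. By Proposition~\ref{prop:accurate}, the objective \eqref{eq:objective} is within $10a$ of $\cL_t$, up to that constant. Since $\cL_t$ is $T$-Lipschitz, the error is at most $20a+1$.
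\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accurate}]
We use induction on $t$, the case $t=0$ being immediate. Assume the bound at all times $s<t$. Call stage $m$ \emph{light} if at most $m$ functions are offered to it in rounds $1,\dots,t$. Stage $k$ is light.

The next four claims concern a fixed light stage. They refer only to rounds up to $t$ and to cells born before time $t$. The first three hold for each level $\lambda\le1$.

For $s\le t$, lightness means that $F_s^m/(64m)$ is $(1/64)$-Lipschitz, so Section~\ref{sec:regions} applies to $H_s$. Also $|v|^2\le\Delta_{H_s}(x,v)\le|v|/32+|v|^2$, and second differences increase with $s$. Hence
\begin{equation}\label{eq:balls}
\tfrac\lambda2B\subseteq M_t(x)\subseteq\dots\subseteq M_0(x)\subseteq\sqrt\lambda\,B .
\end{equation}
Note also that $\lambda\ge a/m\ge1/m\ge1/k$.

\begin{claim}[Estimated regions have the right shape]\label{clm:shape}
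For $s<t$ and $x\in\Gamma_2$,
\[
\tfrac12M_s(x)\subseteq V_s(x)\subseteq2M_{s+1}(x).
\]
\end{claim}

\begin{proof}
The error of $\hat F_s^m$ is at most $3a$ on $\Gamma_2$, and at most $7.5a$ on $\Gamma_3$ by \eqref{eq:extend}. So for $v\in\Gamma_1$, the second differences of $\hat H_s$ and $H_s$ at $(x,v)$ differ by at most $21a/(64m)\le\lambda/3$.

Round $s+1$ has at most one deletion, which increases $\Delta_{H_s}(x,v)$ by at most $1/(32m)\le\lambda/32$. Each generator $v$ of $V_s(x)$ thus has $\Delta_{H_{s+1}}(x,v)\le2\lambda$. By \eqref{eq:scale}, it lies in $2M_{s+1}(x)$.

In the other direction, every grid point of $\frac23M_s(x)$ is a generator. A point of $\frac12M_s(x)$ is a convex combination of grid points within distance $1/(12k)\le\lambda/12$ of it. By \eqref{eq:balls}, these lie in $(\frac12+\frac16)M_s(x)$.
\end{proof}

Let $C_1=34C_0$, and take $K\ge32dC_1$. If a cell $Q$ with center $x$ serves round $s+1$, then the retirement rule and Claim~\ref{clm:shape} give
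\begin{equation}\label{eq:live}
Q-x\subseteq\frac{2C_0}KM_{s+1}(x)\subseteq\frac{2C_0}KM_s(x).
\end{equation}
For $z\in Q$, convexity gives $0\le g(z)-A_Qg(z)\le\Delta_g(x,z-x)\le2|z-x|$. Second differences are nonnegative and additive. Applying \eqref{eq:scale} and \eqref{eq:live} in the last round served by $Q$, we get
\begin{equation}\label{eq:residual}
0\le g(z)-A_Qg(z)\le2\sqrt\lambda,\qquad
\sum_g\big(g(z)-A_Qg(z)\big)\le\frac{128C_0\,m\lambda}K .
\end{equation}
The sum is over all functions offered to the stage in rounds served by $Q$.

The \emph{halo} of the cell labeled $(x,s)$ is $x+(C_1/K)M_s(x)$. It contains the cell and lies in $3B$.

\begin{claim}[Bounded overlap across time]\label{clm:overlap}
Each $\theta\in\R^d$ lies in the halos of $O(L)$ cells of level $\lambda$, retired cells included. The implicit constant does not depend on $K$.
\end{claim}

\begin{proof}
Group the times $s<t$ into \emph{epochs} by the value of $\lfloor\log_2\vol M_s(\theta)\rfloor$. By \eqref{eq:balls}, the epochs are intervals and there are $O(L)$ of them. Fix one, and let $M$ be the region at $\theta$ at its last time. By Lemma~\ref{lem:nested}, $M\subseteq M_{s'}(\theta)\subseteq2dM$ for all $s'$ in the epoch.

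Consider a cell $(x,s)$ born in this epoch whose halo contains $\theta$. Lemma~\ref{lem:near} gives $M_s(x)\subseteq4M_s(\theta)\subseteq8dM$. Therefore
\[
x-\theta\in\frac{8dC_1}KM\subseteq\tfrac14M .
\]
Applying Lemma~\ref{lem:near} again, now at $\theta$, shows that $M_{s'}(x)\supseteq\frac14M$ throughout the epoch. Claim~\ref{clm:shape} then gives $V_{s'}(x)\supseteq\frac18M$ and
\[
V_s(x)\subseteq16dM\subseteq C_0V_{s'}(x).
\]
So the cell is not retired during the epoch, and it contains $x+M/(8K)$. No later center in the epoch lies in that set.

The translates $x+M/(16K)$ for the cells under consideration are thus disjoint. They all lie in $\theta+(8dC_1+1)M/K$. Comparing volumes, there are at most $(16(8dC_1+1))^d$ of them.
\end{proof}

\begin{claim}[Few links]\label{clm:links}
Over all rounds, there are $O(K^dL^2\lambda^{-d/2})$ distinct links between levels $\lambda$ and $2\lambda$.
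\end{claim}

\begin{proof}
If $\theta$ lies in the halo of the cell $(x,s)$, then $M_t(\theta)\subseteq M_s(\theta)\subseteq4M_s(x)$ by Lemma~\ref{lem:near}. The integral of $1/\vol M_t(\theta)$ over that halo is therefore at least $(C_1/4K)^d$. Sum over the cells, and apply Claim~\ref{clm:overlap} and Lemma~\ref{lem:volume}. It follows that level $\lambda$ has $O(K^dL\lambda^{-d/2})$ cells. This proves the claim for $\lambda=1$.

For $\lambda<1$, let $(Q,Q')$ be a link of round $s+1$, with centers $x,x'$ and a common point $\theta$. Write $M'_s$ for the regions of level $2\lambda$, which contain those of level $\lambda$. By \eqref{eq:live},
\[
\theta-x\in\frac{2C_0}KM'_s(x),\qquad\theta-x'\in\frac{2C_0}KM'_s(x').
\]
Lemma~\ref{lem:near} gives $M'_s(x)\subseteq4M'_s(\theta)\subseteq16M'_s(x')$, so $x-x'\in(34C_0/K)M'_s(x')$. Regions shrink over time, so $x$ lies in the halo of $Q'$. By Claim~\ref{clm:overlap}, each $Q$ is linked to $O(L)$ cells $Q'$.
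\end{proof}

\begin{claim}[Few rejections]\label{clm:reject}
The stage rejects at most $m/2$ functions.
\end{claim}

\begin{proof}
Fix a link whose lower level is $\lambda<1$, and fix one of its anchors. The corresponding entry of $c^m(g)$ is a difference of two residuals from \eqref{eq:residual}. Its absolute value is $O(\sqrt\lambda)$, and these absolute values sum to $O(m\lambda)$ over the offered functions. The squares therefore sum to $O(m\lambda^{3/2})$. The same bound holds for $\lambda=1$, where the entries are $O(1)$ and at most $m$ functions are offered. By Claim~\ref{clm:links} and $\lambda\ge a/k$,
\[
\sum_{g\text{ offered}}|c^m(g)|^2\le\sum_\lambda O\big(mK^dL^2\lambda^{(3-d)/2}\big)\le O\big(mK^dL^3(k/a)^{(d-3)_+/2}\big)\le\frac{mS^2}2
\]
for large enough $C'$. Each rejected function contributes more than $S^2$ to the left side.
\end{proof}

Starting from stage $k$, Claim~\ref{clm:reject} shows in turn that every stage is light. So all four claims hold for every stage, and at most $a/2$ functions are dropped.

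Now fix $m$ and $\theta\in\Gamma_2$. Each function offered to stage $m$ is either dropped or accepted by exactly one stage $m'\le m$. The difference between $F_t^m(\theta)$ and $\hat F_t^m(\theta)$ thus has three sources.

\begin{description}
\item[Dropped functions.] Since $|g|\le2/3$ on $2B$, these contribute at most $a$.
\item[Linearization.] Stage $m'$ replaces $g(\theta)$ by $A_Qg(\theta)$ for a cell $Q\ni\theta$ of level $a/m'$. By \eqref{eq:residual}, each such cell accounts for total error $O(a/K)$. There are $O(L)$ stages, each with $O(L)$ such cells by Claim~\ref{clm:overlap}. The total is $O(L^2a/K)$, which is at most $a$ for large enough $C$.
\item[Noise.] For each stage and level, Claim~\ref{clm:overlap} shows that the link used for $\theta$ changes $O(L)$ times. The estimate therefore combines $O(L^3)$ coordinates of noisy prefix sums, with coefficients in $[-1,1]$. By \eqref{eq:params} and \eqref{eq:noise}, their total error is
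\[
O(SL^5/\eps)\le O\big(L^{d+7}\eps^{-1}(k/a)^{(d-3)_+/4}\big)\le O\big(L^{d+7}\eps^{-1}(\eps k)^{\gamma_d}\big).
\]
For $d>3$, the last step uses $k/a\le(\eps k)^{1-\gamma_d}=(\eps k)^{4/(d+1)}$. The implicit constant does not depend on $C''$, so this is at most $a$ for large enough $C''$.
\end{description}
The total is at most $3a$, which completes the induction.
\end{proof}

\section{Conclusion}

Deletion-as-control permits a controller to learn from its former users. For worst-case Lipschitz convex losses, dimension determines what this permission is worth. Up to dimension three, the deleted losses can be remembered with polylogarithmic total error for constant $\eps$. By logarithmic dimension, the controller may as well discard them.

Several questions remain. Our constants and logarithmic factors deteriorate with $d$, so Theorem~\ref{thm:main} does not give a tight bound for growing dimension. Our controller needs $\delta>0$, and its accuracy proof does not allow large bursts of deletions within one round. Finally, the hard runs use visitors who are erased immediately. A controller that is given a grace period could summarize many departing users together. It would be useful to know how the length of that period changes the exponent.

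\appendix

\section{Proof of the Volume Lemma}\label{app:volume}

We change variables by the gradient of a logarithmic Laplace transform, a device used in convex geometry by Klartag~\cite{Klartag}. We also need the following fact~\cite[Theorem~5.14(a)]{LV}: a log-concave density $p$ on $\R^d$ with mean zero and identity covariance satisfies $p(v)\ge2^{-9d|v|}p(0)$ for $|v|\le1/9$.

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
For $y\in\R^d$, let $p_y$ be the density proportional to $\exp((\ip y\theta-H(\theta))/\lambda)$. Let $x(y)$ be its mean and $\Sigma(y)$ its covariance. The map $y\mapsto x(y)$ is smooth, with positive definite Jacobian $\Sigma(y)/\lambda$, so it is injective and open. Integration by parts gives $y=\E_{p_y}[\nabla H]=\E_{p_y}[\nabla G]+x(y)$. Hence
\[
|y-x(y)|\le1 .
\]
The map is therefore proper, and its image is closed as well as open. It is thus a diffeomorphism of $\R^d$, and the preimage of $3B$ lies in $4B$.

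Fix $x=x(y)$ and write $\Sigma=\Sigma(y)$. If $|\Sigma^{-1/2}v|\le1/(18d)$, the fact above gives $p_y(x\pm v)\ge2^{-1/2}p_y(x)$. Then
\[
\Delta_H(x,v)=\lambda\ln\frac{p_y(x)^2}{p_y(x+v)\,p_y(x-v)}\le\lambda\ln2\le\lambda .
\]
So $\vol M(x)=\Omega(\sqrt{\det\Sigma})$. Finally, by Cauchy--Schwarz and $dx=\lambda^{-d}\det\Sigma\,dy$,
\[
\int_{3B}\frac{dx}{\sqrt{\det\Sigma}}\le\Big(\vol(3B)\int_{3B}\frac{dx}{\det\Sigma}\Big)^{1/2}\le\big(\vol(3B)\vol(4B)\,\lambda^{-d}\big)^{1/2}.\qedhere
\]
\end{proof}

\end{document}
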